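\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}

\title{Distributed MIS for Rational Agents in Optimal $\Theta(\log^* n)$ Rounds on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salevemula and Pai study the Maximal Independent Set (MIS) problem in the LOCAL model when every node is a rational agent that wants to be in the set. They require an algorithm to be a belief-independent sequential equilibrium and to leave every node a chance of joining. They achieve this in $O(3^{4\Delta}\log n)$ rounds without cryptography, and in $O(\log n)$ rounds with signatures and local broadcast. We show that on graphs of bounded degree the true complexity is $\Theta(\log^* n)$, as it is for obedient nodes.

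We give two algorithms. Both are exact equilibria after every history, and neither uses cryptography. Both assume that nodes know upper bounds $n$ and $\Delta$ on the network size and the degree, and both use the unrestricted messages and local computation of the LOCAL model. The first works in anonymous networks with point-to-point messages and takes $O(\log^* n+2^{\Delta}\Delta\log\Delta)$ rounds with high probability. The second assumes that nodes know their neighbors' identifiers and can only broadcast to all their neighbors. It takes $O(\Delta+\log^* n)$ rounds with high probability. By known lower bounds, the first is optimal for every constant $\Delta\ge2$, and the second is optimal for $2\le\Delta\le\log\log n/\log\log\log n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fast symmetry-breaking algorithms rely on nodes to pass on what they hear. A node with a stake in the result may prefer not to. Salevemula and Pai~\cite{SP} formalize this difficulty for the Maximal Independent Set (MIS) problem. In their model, nodes want the output around them to be correct, and they are paid for being in the set. An algorithm is \emph{rationality resilient} if, among other things, following it is optimal for every node after every history, whatever the node believes about the rest of the network.

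They give two such algorithms for networks with $n$ nodes and maximum degree $\Delta$. The first plays rock-paper-scissors (RPS) on every edge and takes $O(3^{4\Delta}\log n)$ rounds. The second uses signed random ranks and local broadcast, and takes $O(\log n)$ rounds. Both bounds are logarithmic even on a cycle, where obedient nodes need only $O(\log^* n)$ rounds. We show that rationality does not force this gap.

\paragraph*{Challenges for Sublogarithmic MIS with Rational Agents}
The RPS algorithm is an equilibrium because no node can influence any game. The independence of the games also makes it slow. On a cycle, three consecutive edges are all tied in each of the first $k$ iterations with probability $27^{-k}$, and this keeps two nodes undecided. There are $\lfloor n/3\rfloor$ disjoint triples of edges, so the algorithm needs $\Omega(\log n)$ rounds.

Faster algorithms, such as Linial's coloring algorithm~\cite{Linial}, ask a node to tell each neighbor about the other neighbors. A rational node can tell different neighbors different things, and it can invent neighbors. On a tree, there is no second path along which to check either lie. Moreover, the equilibrium must hold after every history. A node that has already lied must still have a best continuation that does not depend on its beliefs. This also applies to a node whose beliefs tell it exactly which lie would help.

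\paragraph*{Our Contributions}
We give two rationality resilient algorithms that use no cryptography. Both assume that the nodes know upper bounds $n$ and $\Delta$, and both use large messages. The running times hold with high probability.
\begin{itemize}
\item The first algorithm (Theorem~\ref{thm:main}) works in anonymous networks in which a node may send different messages to different neighbors. It takes $O(\log^* n+2^\Delta\Delta\log\Delta)$ rounds. This improves the bound of the RPS algorithm in both parameters.
\item The second algorithm (Theorem~\ref{thm:bc}) assumes local broadcast and knowledge of the neighbors' identifiers, as the second algorithm of~\cite{SP} does. It takes $O(\Delta+\log^* n)$ rounds, which is faster than $O(\log n)$ when $\Delta=o(\log n)$.
\end{itemize}
Together with known lower bounds, these results determine the complexity of rationality resilient MIS for every constant $\Delta\ge2$. In the broadcast setting they determine it up to $\Delta=\log\log n/\log\log\log n$ (Corollary~\ref{cor:opt}). To our knowledge, no $o(\log n)$-round algorithm was previously published for this model, even on cycles.

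The main idea is to compute a coloring first and to use it last. In between, we hold a lottery in which a node can join the MIS, and then run some iterations that no coloring can affect. Every false report lowers the reporter's chance in the lottery, although no neighbor can tell that the report is false. This loss is tiny. However, the chance that the node is still undecided when the coloring is used decreases exponentially with the number of intermediate iterations. A number of iterations that is far below $\log n$ for small $\Delta$ makes the loss exceed anything that the node can gain.

\section{The LOCAL Model with Rational Agents}
\label{sec:model}

We use the model of~\cite{SP}. The network is a simple graph with at most $n$ nodes and maximum degree at most $\Delta$, where $2\le\Delta<n$. We assume that these two bounds are known to the nodes. In each round, all undecided nodes simultaneously send messages, and each may output $1$, $0$ or $\bot$ (abort). An output is final and is visible to the neighbors from the next round on. A node that has output is \emph{decided} and takes no further part. A node \emph{joins} when it outputs $1$. Messages and local computation are unrestricted and have no cost. Until Section~\ref{sec:bc}, nodes have only port numbers, and they may send different messages through different ports.

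After scaling, the utility of a node $v$ is given by the first applicable line of
\[
\begin{cases}
0&\text{if $v$ or a neighbor outputs $\bot$},\\
0&\text{if $v$ outputs $0$ and some neighbor outputs $1$},\\
1&\text{if $v$ outputs $1$ and all neighbors output $0$},\\
-\infty&\text{otherwise}.
\end{cases}
\]
An infinite execution gives every node utility $0$. \emph{With high probability} means with probability at least $1-n^{-c}$, for a fixed integer $c\ge1$. Hidden constants may depend on $c$ but not on $\Delta$. We write $[m]=\{1,\dots,m\}$.

\subsection{The Game and Its Equilibria}

A \emph{history} is a record of all messages and outputs up to some round. It may contain any number of deviations by any nodes. A \emph{strategy algorithm} prescribes a possibly random action for each node, as a function of the part of the history that the node has seen.

\begin{definition}[{\cite[Definition 2.9]{SP}}]
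A strategy algorithm is a \emph{belief-independent sequential equilibrium} if the following holds for every node, every view of that node, and every belief over the histories consistent with the view. When all other nodes follow the algorithm from then on, following it maximizes the node's expected utility.
\end{definition}

Equivalently, following the algorithm is optimal at each individual history. We prove this on every graph within the bounds $n$ and $\Delta$.

\begin{definition}[{\cite[Definition 2.10]{SP}}]
\label{def:rr}
A strategy algorithm is \emph{rationality resilient} if it is a belief-independent sequential equilibrium and has the following properties when all nodes follow it.
\begin{enumerate}
\item \textbf{Termination:} it terminates with high probability.
\item \textbf{Correctness:} on termination, the nodes that output $1$ form an MIS, and the others output $0$.
\item \textbf{Positive inclusion probability:} as long as no neighbor of a node has joined, the node has a positive probability of eventually joining.
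\end{enumerate}
\end{definition}

\begin{remark}
As in the proofs of~\cite{SP}, we require the third property at the start of every iteration. Some such reading is needed, since a node that has just lost an RPS game to a leaf has no chance left. Our iterations have three rounds. We prove the property conditional on the entire history, at the start of every iteration and in every round before the first iteration.
\end{remark}

\subsection{Related Work}

The closest work is that of Salevemula and Pai~\cite{SP}. We keep their model, their games on edges, and their use of $\bot$ as a credible threat. Collet, Fraigniaud and Penna~\cite{CFP} obtain trembling-hand perfect equilibria for greedy local tasks, in a game where nodes choose revisable labels and send no other messages. Hirvonen and Ranjbaran~\cite{HR} study weighted independent set with payments and integer weights up to $W$. They obtain $O(\Delta W+\log^* n)$ rounds when a trusted layer runs the algorithm. When the agents run it themselves, they use pairwise random trials and need $O(W\log n)$ rounds for constant $\Delta$. They identify relayed information as the main obstacle, and rule out a class of algorithms that use it in their game.

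For obedient nodes, MIS takes $O(\Delta+\log^* n)$ rounds, for example through the coloring algorithm of Barenboim, Elkin and Goldenberg~\cite{BEG}. Naor~\cite{Naor} and Balliu et al.~\cite{BBHORS} give the randomized lower bounds that we use. Khoury and Schild~\cite{KS} prove that general graphs need $\Omega(\log n/\log\log n)$ rounds, so bounds such as ours require a restriction on the graph.

Several of our ingredients come from other areas. Outweighing a small influence on the outcome by a small strict incentive is the idea behind virtual implementation~\cite{AM} and the mechanisms of Nissim, Smorodinsky and Tennenholtz~\cite{NST}. Shortening an equality test by repeated hashing comes from interactive authentication~\cite{GN,NSS}. In Section~\ref{sec:bc} we count decreasing paths as Nguyen and Onak~\cite{NO} do, and we use the monotonicity of greedy selection, as in~\cite{HR}.

\section{A Strategy Algorithm for Anonymous Rational Nodes}
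\label{sec:anon}

We first describe a framework shared by both algorithms. An edge is \emph{live} in a round if both endpoints are undecided at the start of the round. Each edge $\{v,u\}$ has two \emph{arcs}, $vu$ and $uv$, and we say that $vu$ \emph{leaves} $v$. An arc records information about the node that it leaves. Every record is computed from the communication on that edge, so both endpoints know it. Only live arcs take part in the steps below. Messages that the algorithm does not ask for are ignored.

\paragraph*{Draws and Duels}
An arc can \emph{draw} from a finite distribution whose probabilities are multiples of $1/m$. Both endpoints send a uniform share in $\mathbb Z_m$, a missing or malformed share counts as $0$, and the sum determines the result. If at most one node deviates, the results are independent and have the prescribed distributions. Our algorithms use shares only through the results. We may therefore regard each result as supplied by its own random tape, and use the same tapes in two executions that we compare.

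In a \emph{duel}, both arcs of an edge draw a uniform number in $[4\Delta]$, and $v$ wins if the number on $vu$ is strictly larger. Each endpoint wins with probability $p=\frac12(1-\frac1{4\Delta})$.

\paragraph*{Permit Algorithms}
A \emph{permit algorithm} has two parts. The \emph{preparation} has a fixed number of rounds and prescribes no outputs. Each of its rounds is either used for draws or is a \emph{speaking round}. The \emph{elimination} then repeats the iteration in Algorithm~\ref{alg:iter}.

In every iteration, each live edge gives a \emph{permit} to at most one endpoint, by a rule that depends only on the iteration number and the records of that edge. In addition, each arc $vu$ draws a \emph{veto} with probability $\eps$, where $0<\eps\le1/(4\Delta)$. A veto on $vu$ cancels any permit that $v$ would hold on this edge in this iteration. Certain iterations are designated as \emph{silent}.

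\begin{algorithm}[ht]
\caption{One iteration for an undecided node $v$}
\label{alg:iter}
\textbf{Round 1 (Draw).} Make the draws of this iteration, including the vetoes.\;
\textbf{Round 2 (Join).} If no neighbor has output $1$ and $v$ holds the permit on every live edge at $v$, output $1$.\;
\textbf{Round 3 (React).} If the iteration is not silent and some neighbor has output $1$, then output $\bot$ if the flag of $v$ is set, and output $0$ otherwise.\;
\end{algorithm}

A node sets its \emph{flag}, permanently, whenever a neighbor outputs $1$ other than in a Round~2 in which that neighbor holds the permit on their edge. The preparation may give further reasons to set the flag. These must never be triggered by a node that follows the algorithm in the current round. A neighbor that outputs $\bot$ is simply treated as decided.

A \emph{duel iteration} is a non-silent iteration in which every live edge plays a fresh duel and gives the permit to the winner. We require that all iterations from some fixed point on are duel iterations. We call them the \emph{tail}. In a duel iteration, an undecided node gets all its permits with probability at least
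\[
\bigl(p(1-\eps)\bigr)^\Delta\ge2^{-\Delta}\Bigl(1-\frac1{4\Delta}\Bigr)^{2\Delta}\ge q:=2^{-\Delta-1}.
\]
A node that follows the algorithm and gets all its permits in a non-silent iteration is decided by the end of that iteration.

\paragraph*{Audited Coloring Algorithm Overview}
Let $N=n^{c+5}$. Take the color reduction maps $F_1,\dots,F_{T_0}$ and the palette $C$ from Theorem~\ref{thm:color}, and let $T=T_0+1=O(\Delta+\log^* n)$. The other parameters, in the order in which they are defined, are
\begin{gather*}
\ell=144\Delta^2,\qquad b=\Delta\lceil\log_2T\rceil,\qquad w_1=2\Delta,\qquad w_2=\Delta(w_1\ell+\Delta),\\
L=2bw_2+2\Delta\ell w_1+\Delta^2,\qquad \gamma=\frac{q^3}{2TL^\Delta},\qquad \eta=\frac\gamma4,\\
k=\lceil q^{-1}\ln(1/\eta)\rceil,\qquad R=N\lceil T/\eta\rceil,\qquad \eps=1/R.
\end{gather*}
The preparation consists of a coloring phase and an audit phase.

\medskip\noindent\textbf{Coloring phase.}
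Each arc $vu$ keeps a color $a^t_{vu}\in C$, starting with $a^0_{vu}=0$. Step $t=1,\dots,T$ has two rounds.
\begin{itemize}
\item Each arc $vu$ draws a uniform \emph{tag} $\tau^t_{vu}\in\mathbb Z_R$. Its \emph{item} is $y^t_{vu}=(\tau^t_{vu},a^{t-1}_{uv})$.
\item Node $v$ sends to every undecided neighbor the set $Y^t_v$ of the items on the live arcs leaving $v$. Arc $vu$ \emph{accepts} the message if it is a subset of $\mathbb Z_R\times C$ that has size at most $\Delta$ and contains $y^t_{vu}$. The recorded \emph{report} $M^t_{vu}$ is the message if it is accepted, and $\{y^t_{vu}\}$ otherwise.
\end{itemize}
The color $a^1_{vu}$ is the sum of the tags in $M^1_{vu}$ modulo $N$. For $t\ge2$, we set $a^t_{vu}=F_{t-1}(a^{t-1}_{vu},A)$, where $A$ is the set of colors in $M^t_{vu}$.

\medskip\noindent\textbf{Audit phase.}
This phase uses the following two-round operation. To \emph{choose a list} over a finite set $X$, each arc $vu$ draws a uniform \emph{seed} $s\in X$, and then $v$ sends $u$ a list in $X^\Delta$. The arc records this list if it contains $s$. Otherwise, or if the message is missing or malformed, it records $(s,\dots,s)$.
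\begin{itemize}
\item \emph{Selection.} Each arc chooses a list $\lambda_{vu}$ over $[T]$, which we encode in $b$ bits. For $j\in[\Delta]$, the $j$th \emph{word} of the arc is the report $M_{vu}^{\lambda_{vu}(j)}$. Words are encoded injectively as binary strings of a fixed length $m_0$, where $\ell<m_0\le\mathrm{poly}(n)$.
\item \emph{Compression.} While the words have length $m>\ell$, do the following for all $j$ in parallel, with separate draws. Let $\mathbb F$ be the field of order $2^{\lceil2\log_2m\rceil}$. Read the word as the coefficients of a polynomial $P$ over $\mathbb F$ of degree less than $m$. Choose a list $(s_1,\dots,s_\Delta)$ over $\mathbb F$, and replace the word by $(s_1,P(s_1),\dots,s_\Delta,P(s_\Delta))$.
\end{itemize}
The new length is $2\Delta\lceil2\log_2m\rceil\le6\Delta\sqrt m\le m/2$. At the end, all words are padded with zeros to length $\ell$.

The records determine which of $L$ numbered \emph{tickets} are \emph{valid} on an arc $vu$.
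\begin{enumerate}
\item For each $i\in[b]$ and $x\in\{0,1\}$ there are $w_2$ tickets, valid if bit $i$ of $\lambda_{vu}$ is $x$.
\item For each $j\in[\Delta]$, $i\in[\ell]$ and $x\in\{0,1\}$ there are $w_1$ tickets, valid if bit $i$ of the $j$th final word is $x$.
\item For each $j\in[\Delta]$ and $i\in[\Delta]$ there is one ticket, valid if $|M_{vu}^{\lambda_{vu}(j)}|\le i$.
\end{enumerate}
The \emph{score} $\sigma_v$ is the number of tickets that are valid on all live arcs leaving $v$ at the end of the audit.

It remains to say which lists $v$ sends. Suppose that its current live arcs stay live. Then maximizing $\mathbb E[\sigma_v]$ is a finite one-player decision problem, all of whose data are known to $v$. In each speaking round of the audit, $v$ sends lists that are optimal for this problem from the current position, breaking ties in a fixed order. This also defines its behavior after its own deviations.

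\medskip\noindent\textbf{Elimination.}
There are three phases, followed by the tail.
\begin{itemize}
\item \emph{Reward phase.} There are $L$ iterations, and all but the last are silent. In the first, each edge plays one duel and each arc draws a uniform ticket. In iteration $g$, node $v$ gets the permit on $\{v,u\}$ if it won that duel, $vu$ drew ticket $g$, and this ticket is valid on $vu$.
\item \emph{Damping phase.} There are $k$ duel iterations.
\item \emph{Greedy phase.} There are $\Delta+1$ non-silent iterations. In iteration $i$, node $v$ gets the permit on $\{v,u\}$ if $a^T_{vu}=i\ne a^T_{uv}$.
\end{itemize}

\subsection{Rationality Resilient Audited Coloring Algorithm}

\begin{theorem}
\label{thm:main}
In anonymous networks with point-to-point messages and known bounds $n$ and $\Delta$, the audited coloring algorithm is rationality resilient. It terminates in $O(\log^* n+2^\Delta\Delta\log\Delta)$ rounds with high probability.
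\end{theorem}

The theorem follows from Theorems~\ref{thm:eq}, \ref{thm:term} and~\ref{thm:corr}. We begin with three lemmas that hold for every permit algorithm. Call an undecided node \emph{hopeless} if some neighbor has output $1$ or $\bot$, or if some undecided neighbor has its flag set.

\begin{lemma}
\label{lem:basic}
Let $v$ be undecided at a history $h$.
\begin{enumerate}
\item[(a)] If $v$ is hopeless and the other nodes follow the algorithm from $h$, then the utility of $v$ is at most $0$, whatever it does.
\item[(b)] If all nodes follow the algorithm from $h$, then no further flag is set, the execution ends with probability $1$, and the utility of $v$ is $0$ or $1$. If $v$ is not hopeless, its utility is $1$ exactly when it joins.
\end{enumerate}
\end{lemma}

\begin{proof}
Positive utility requires every neighbor to output $0$, and a flagged node never does so. This proves (a).

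For (b), nodes join only with all their permits, so no further flag is set. Each tail iteration decides any given undecided node with probability at least $q$, so the execution ends with probability $1$. Node $v$ outputs $0$ or $\bot$ only after a neighbor has joined, and then its utility is $0$. If $v$ joins, no neighbor has joined before, and none joins afterwards. None joins in the same round, since an edge gives at most one permit. Finally, if $v$ is not hopeless, no neighbor ever outputs $\bot$, so joining gives utility $1$.
\end{proof}

\begin{lemma}
\label{lem:elim}
At every history after the end of the preparation, following the algorithm is optimal.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, we may assume that $v$ is not hopeless. Fix the tapes. Up to and including the round in which $v$ outputs, the outputs of the other nodes do not depend on its strategy. Suppose that some strategy gives $v$ utility $1$ by joining in round $r$. In that execution no neighbor ever joins, and no neighbor is flagged while undecided. We show that the prescribed strategy also joins.

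If the prescribed strategy outputs before round $r$, its output is $1$, since no neighbor has joined. Suppose that it does not. If $r$ is a Round~2, no neighbor outputs in round $r$. Hence $v$ holds the permit on every live edge, as otherwise a flag would be set. The prescribed strategy then joins in round $r$ too. If $r$ is not a Round~2, every neighbor has output $0$ by the end of round $r$, again because no flag is set. The prescribed strategy then joins in the next Round~2.

In all cases it obtains utility $1$. For all other tapes, it obtains at least $0$ in expectation and the deviation obtains at most $0$.
\end{proof}

\begin{lemma}
\label{lem:one}
Suppose that, at every history just before a speaking round, no node that has a live edge and is not hopeless can gain by changing only its messages in that round. Then the algorithm is a belief-independent sequential equilibrium.
\end{lemma}

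\begin{proof}
We use backward induction over the rounds of the preparation, starting from Lemma~\ref{lem:elim}. By induction, a strategy of $v$ is weakly improved by following the algorithm from the next round on. So we need only consider a change to the current action.

A hopeless node cannot gain, by Lemma~\ref{lem:basic}. A node that has no live edge and is not hopeless already obtains utility $1$. For any other node, outputting $0$ or $\bot$ gives at most $0$. Outputting $1$ sets a neighbor's flag and also gives at most $0$. Changing the shares in a draw has no effect. Only the messages in a speaking round remain.
\end{proof}

We next compute what the reports of a node are worth in the audit.

\begin{lemma}
\label{lem:audit}
Suppose that $d\ge1$ live arcs leave $v$ throughout the audit. There are numbers $\phi_1,\dots,\phi_T$, where $\phi_t$ depends only on the step-$t$ reports on these arcs, such that the optimal expected score of $v$ is
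\begin{equation}
\label{eq:value}
\Phi_v=bw_2+\mathbb E\Bigl[\sum_{t\in S}\phi_t+(\Delta-|S|)\max_{t\in[T]}\phi_t\Bigr].
\end{equation}
Here $S$ is the set of values of $d$ independent uniform samples from $[T]$. If all the step-$t$ reports equal $M$, then $\phi_t=w_1\ell+\Delta+1-|M|$. If they are not all equal, then $\phi_t\le w_1\ell$.
\end{lemma}

\begin{proof}
Consider an index $j$ such that $\lambda_{vu}(j)=t$ on all $d$ arcs. Let $\phi_t$ be the optimal expected number of tickets with index $j$, of the second and third kinds, that are valid on all these arcs. At most $w_1\ell$ tickets of the second kind with index $j$ are valid on any one arc.

Suppose that all reports equal $M$. In every compression step, $v$ can send all neighbors the same list, containing all $d\le\Delta$ seeds. The words then stay equal, and $v$ obtains $w_1\ell$ tickets of the second kind. It obtains exactly $\Delta+1-|M|$ tickets of the third kind, whatever it does.

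Now suppose that two of the arcs have different reports. Consider a compression step that starts with different words $P\ne P'$ of length $m$ on these two arcs. If the new words are equal, the arcs recorded the same list. This list contains the seed $s$ of the first arc, so $P(s)=P'(s)$. The seed is drawn after $P$ and $P'$ are fixed, so this has probability at most $m/|\mathbb F|\le1/m$. The lengths $m$ exceed $\ell$ and at least halve in each step. Under any strategy, the final words are therefore equal with probability at most $2/\ell\le1/2$. If they differ, at least $w_1$ tickets are lost. Hence
\[
\phi_t\le w_1\ell-w_1/2+\Delta=w_1\ell.
\]

Finally, consider the selection step, and let $S$ be its set of seeds. The tickets of the second and third kinds contribute at most $\Delta(w_1\ell+\Delta)=w_2$ in total. If the recorded lists are not all equal, the score is therefore at most $(b-1)w_2+w_2=bw_2$. Equal lists give at least $bw_2$, so the optimum is attained with a common list $\lambda$. The possible common lists are exactly those that contain $S$. Given $\lambda$, the $\Delta$ words have separate draws and messages, and their contributions add. The optimal value is thus $bw_2+\sum_j\phi_{\lambda(j)}$. A best list contains each element of $S$ once and fills its remaining positions with a maximizer of $\phi_t$. This gives~\eqref{eq:value}.
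\end{proof}

We now convert scores into probabilities of joining. Let $d_u$ be the number of live edges at $u$ when the elimination starts. If $d_u\ge1$, call $u$ \emph{lucky} if all these arcs leaving $u$ draw the same ticket $g$, this ticket is valid on all of them, and none of them is vetoed in iteration $g$. The records on arcs leaving different nodes use different draws. So, given the preparation, the nodes are lucky independently, with probabilities
\begin{equation}
\label{eq:luck}
\sigma_u\bigl((1-\eps)/L\bigr)^{d_u}.
\end{equation}
When all nodes follow the elimination, the reward phase has the following property.
\begin{quote}
$(\ast)$ A node $u$ with $d_u\ge1$ joins during the reward phase if and only if no neighbor joined before the phase, $u$ wins all its duels of the phase, and $u$ is lucky.
\end{quote}
Indeed, nobody outputs $0$ or $\bot$ before the last round of the phase. So $u$ can join only by holding all $d_u$ permits at once. Conversely, if $u$ wins all its duels, no neighbor can join ahead of it.

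\begin{lemma}
\label{lem:reward}
Let $h$ be a history in the preparation at which $v$ has a live edge and is not hopeless. Suppose that nobody outputs in the rest of the preparation and that all nodes follow the elimination. Suppose that the nodes with live edges are lucky independently, with probabilities $\rho_u$, and independently of the reward duels and the permits of later phases.
\begin{enumerate}
\item[(a)] With everything else fixed, the probability that $v$ joins is nondecreasing in $\rho_v$.
\item[(b)] The probability that $v$ joins by the end of the damping phase is $\alpha+\beta\rho_v$, where $\beta\ge q^3$. Neither $\alpha$ nor $\beta$ depends on $\rho_v$ or on the colors.
\end{enumerate}
\end{lemma}

\begin{proof}
By $(\ast)$, the state after the reward phase is determined by $h$, the duels, and the set of lucky nodes. If $v$ does not win all its duels, its luck has no effect on this state. If it wins them all, being lucky makes it join. This proves (a). It also gives the form in (b), because the damping phase does not use the colors. The coefficient $\beta$ is the probability, given that $v$ is unlucky, that $v$ wins all its reward duels but does not join by the end of the damping phase.

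Fix an undecided neighbor $u$ of $v$. Since $v$ is not hopeless, $u$ is not flagged, so no neighbor of $u$ has joined at $h$. With probability at least $p^{2\Delta}\ge q^2$, node $v$ wins all its reward duels and $u$ wins all its other reward duels. If $v$ is unlucky, then neither $u$ nor any neighbor of $u$ joins in the reward phase. The first damping iteration is a duel iteration, so $u$ then joins with probability at least $q$. In that case $v$ never joins. Hence $\beta\ge q^3$.
\end{proof}

\begin{theorem}
\label{thm:eq}
The audited coloring algorithm is a belief-independent sequential equilibrium.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:one}. Let $h$ be a history just before a speaking round, and let $v$ be a node that has a live edge and is not hopeless. We compare the prescribed execution with one in which $v$ changes only its messages in this round. In both, nobody outputs before the elimination and no further flag is set. Thus the degrees $d_u$ are the same, and the expected utility of $v$ is its probability of joining.

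\smallskip\noindent\emph{Case A: the round is in the audit phase.}
The colors are already fixed. The score of each node depends only on its own lists and on the records and draws of the arcs leaving it. So the scores are independent given $h$, and the deviation affects only the distribution of $\sigma_v$. It cannot increase $\mathbb E[\sigma_v]$, by the choice of the prescribed lists. By~\eqref{eq:luck} and Lemma~\ref{lem:reward}(a), it is not profitable.

\smallskip\noindent\emph{Case B: the round is in step $t$ of the coloring phase.}
If all live arcs leaving $v$ still record $Y^t_v$, nothing changes. Otherwise, we claim that the value $\phi_t$ of $v$ drops by at least $1$. By Lemma~\ref{lem:audit}, its prescribed value is
\[
w_1\ell+\Delta+1-|Y^t_v|\ge w_1\ell+1.
\]
Unequal reports give at most $w_1\ell$. A common report $M\ne Y_v^t$ contains the item of every live arc leaving $v$, so $|M|\ge|Y^t_v|+1$. This proves the claim.

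Use the same tags in both executions. Let $\mathcal E$ be the event that, in every step after $t$ and at every node, the live arcs leaving the node draw distinct tags. Then
\[
\Pr[\overline{\mathcal E}]\le nT\Delta^2/R\le\eta.
\]
Fix all the remaining tags so that $\mathcal E$ holds. This fixes all reports and colors in each execution.

The deviation may change later colors anywhere, but it changes no value $\phi_{t'}$ of any node other than the value $\phi_t$ of $v$. The reports before step $t$ are fixed by $h$, and the step-$t$ reports of the other nodes are sent simultaneously with that of $v$. In each later step, every node $u$, including $v$, sends one set of exactly $d_u$ items, which all its live arcs accept. Its value for that step is $w_1\ell+\Delta+1-d_u$, regardless of the colors.

Hence $\Phi_u$ is unchanged for $u\ne v$. By~\eqref{eq:value}, $\Phi_v$ drops by at least $\Pr[t\in S]\ge1/T$. Averaging~\eqref{eq:luck} over the independent audits gives $\rho_u=\Phi_u((1-\eps)/L)^{d_u}$. Since $(1-\eps)^\Delta\ge1/2$, the probability $\rho_v$ drops by at least $1/(2TL^\Delta)$. By Lemma~\ref{lem:reward}(b), the probability that $v$ joins by the end of the damping phase drops by at least $\gamma$.

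Whatever the colors are, $v$ is undecided after the damping phase with probability at most $(1-q)^k\le\eta$. So, for these tags, the prescribed execution is better for $v$ by at least $\gamma-\eta=3\eta$. For tags outside $\mathcal E$, it is worse by at most $1$. Its overall advantage is at least $3\eta(1-\eta)-\eta>0$.
\end{proof}

\subsection{Strategy Algorithm under No Deviations}

\begin{theorem}[Termination]
\label{thm:term}
If all nodes follow the audited coloring algorithm, it terminates in $O(\log^* n+2^\Delta\Delta\log\Delta)$ rounds with high probability.
\end{theorem}

\begin{proof}
Isolated nodes join in the first iteration. For any other node $v$, all arcs leaving $v$ record $Y^t_v$. They therefore carry a common color $a^t_v$, and the colors in $Y^t_v$ are exactly the previous colors of the neighbors. The sums $\sum_u\tau^1_{vu}\bmod N$ are independent and uniform, because $N$ divides $R$. Such a sum equals $a^1_v$ if the step-$1$ tags on the arcs leaving $v$ are distinct.

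Consider three bad events: two step-$1$ tags at a node coincide; two adjacent sums coincide; or a veto occurs in the greedy phase. Their total probability is at most
\[
\frac{n\Delta^2}{R}+\frac{n\Delta}{N}+\frac{n\Delta(\Delta+1)}{R}\le\frac{3n^3}{N}\le n^{-c}.
\]
If none occurs, $a^1$ is a proper coloring, and $a^T$ is a proper $(\Delta+1)$-coloring by Theorem~\ref{thm:color}. An undecided node of color $i$ then gets all its permits in iteration $i$ of the greedy phase. So all nodes are decided by the end of that phase.

We now count the rounds. While $m\ge2^\Delta$, a compression step reduces the length $m$ to $O(\log^2m)$, and every step at least halves it. There are thus $O(\log^* m_0+\Delta)=O(\log^* n+\Delta)$ compression steps. The total number of rounds is $O(\log^* n+\Delta+L+k)$, where
\[
L=O(\Delta^5\log T),\qquad k=O\bigl(2^\Delta(\Delta\log L+\log T)\bigr).
\]
If $T\le8^\Delta$, then $L=O(\Delta^6)$ and $k=O(2^\Delta\Delta\log\Delta)$. Otherwise $2^\Delta<T^{1/3}$, so $L+k=O(T^{1/3}\log^6T)=O(T)$. Since $T=O(\Delta+\log^* n)$, the bound follows in both cases.
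\end{proof}

\begin{theorem}[Correctness and Positive Inclusion Probability]
\label{thm:corr}
Every permit algorithm satisfies properties 2 and 3 of Definition~\ref{def:rr}.
\end{theorem}

\begin{proof}
Without deviations no flag is set, so nobody outputs $\bot$. As in Lemma~\ref{lem:basic}, no two neighbors join, and a node outputs $0$ only after a neighbor has joined. The output is therefore an MIS.

Now condition on a history that ends in the preparation or just before an iteration. Let $v$ be an undecided node with no neighbor that has joined. Only finitely many iterations precede the next tail iteration. With positive probability, every live arc $uv$ is vetoed in all of them, and $v$ gets all its permits in that tail iteration. Then no neighbor can join while $v$ is undecided, and $v$ joins in that iteration at the latest.
\end{proof}

\section{A Faster Strategy Algorithm using Broadcast}
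\label{sec:bc}

The exponential term in Theorem~\ref{thm:main} comes from the damping phase, in which a node must win all its duels. Local broadcast lets us replace these duels by ranks. It also prevents a node from telling its neighbors different things, so the audit is no longer needed. A node can still invent neighbors, however, and so we keep the reward phase.

\paragraph*{Additional Assumptions}
In this section, every message of a node is delivered to all its neighbors, even when the node deviates. Nodes have distinct identifiers in $[N]$, for a known $N\le\mathrm{poly}(n)$, and each node knows its own identifier and those of its neighbors. The second algorithm of~\cite{SP} assumes broadcast and known identifiers too, and it also uses signatures. Shares for draws are now labeled with the identifiers of the arc, and other nodes ignore them.

\subsection{Rationality Resilient Rank-based Algorithm}

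Let $T=T_0=O(\Delta+\log^* n)$ be given by Theorem~\ref{thm:color}. We reset the parameters to
\begin{gather*}
B=\Delta^2+1,\qquad \theta=1-\frac1{2\Delta BT},\qquad \gamma=\frac{q^3(1-\theta)}4,\qquad \eta=\frac\gamma2,\\
k=8\Delta+\lceil\log_2(3/\eta)\rceil,\qquad R=\lceil3kn^{c+4}/\eta\rceil,\qquad \eps=1/R.
\end{gather*}
The rank-based algorithm is the following permit algorithm. Its first two phases form the preparation, and it has no silent iterations.
\begin{itemize}
\item \textbf{Coloring phase.} Start with $a^0_{vu}=\mathrm{id}(v)$. In step $t=1,\dots,T$, the item of $vu$ is $(\mathrm{id}(u),a^{t-1}_{uv})\in[N]\times C$. Node $v$ broadcasts the set $Y^t_v$ of the items on its live arcs. Reports are accepted and recorded as before, and $a^t_{vu}$ is obtained by applying $F_t$. The arc also records a \emph{fine}, equal to $|M^t_{vu}|$ if it accepts and to $B$ otherwise. Let $z_{vu}$ be the sum of its fines.
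\item \textbf{Ranking phase.} Each arc $vu$ draws a uniform $r_{vu}\in[R]$. In the next round, $v$ broadcasts its \emph{rank}, the largest $r_{vu}$ on its live arcs. Arc $vu$ records the broadcast if it is an integer between $r_{vu}$ and $R$. Otherwise it records $R$, and $u$ sets its flag.
\item \textbf{Reward phase.} There is one iteration. Each edge plays a duel, and each arc $vu$ draws a bit that is $1$ with probability $\theta^{z_{vu}}$. Node $v$ gets the permit if it wins the duel and the bit of $vu$ is $1$.
\item \textbf{Damping phase.} There is one duel iteration, followed by $k$ \emph{rank iterations}. In a rank iteration, the permit goes to the endpoint with the strictly smaller recorded rank.
\item The \textbf{greedy phase} and the \textbf{tail} are as before.
\end{itemize}

\begin{theorem}
\label{thm:bc}
With local broadcast, known neighbor identifiers, and known bounds $n$ and $\Delta$, the rank-based algorithm is rationality resilient. It terminates in $O(\Delta+\log^* n)$ rounds with high probability.
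\end{theorem}

Now call $u$ \emph{lucky} if, in the reward iteration, all live arcs leaving $u$ draw the bit $1$ and none is vetoed. Let $z_u$ be the sum of $z_{uu'}$ over these arcs. Given the preparation, nodes are lucky independently, with probabilities
\begin{equation}
\label{eq:luck2}
\rho_u=(1-\eps)^{d_u}\theta^{z_u}.
\end{equation}
Property $(\ast)$ holds. The damping phase again starts with a duel iteration and does not use the colors. These are the only features of the elimination used in Lemma~\ref{lem:reward}, so that lemma applies here too.

\begin{lemma}
\label{lem:damp}
Suppose that all nodes follow the algorithm from a history that ends before the ranking phase. Then any given node is undecided after the damping phase with probability at most $\eta$.
\end{lemma}

\begin{proof}
Let $H$ be the graph induced by the nodes that are undecided at this history. It does not change during the preparation. Two of the draws $r_{vu}$ coincide with probability at most $n^4/R\le\eta/3$. A veto occurs in a rank iteration with probability at most $kn\Delta/R\le\eta/3$.

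Suppose that neither event occurs. A node that is undecided after the $i$th rank iteration lacked a permit in it. It therefore has a neighbor of smaller rank that was undecided at the start of that iteration. By induction, if $v$ is undecided after the damping phase, then $H$ contains a path $v=v_1,\dots,v_k$ with strictly decreasing ranks.

Fix such a candidate path. Let $d_i$ be the degree of $v_i$ in $H$, and put $D_i=d_i+\dots+d_k$ and $D_{k+1}=0$. We may generate the draws by scaling and rounding independent uniform real numbers. For the ranks to decrease, for every $i$ the largest of the $D_i$ real numbers belonging to $v_i,\dots,v_k$ must belong to $v_i$. This has probability $\prod_id_i/D_i$. Moreover,
\[
\sum_{i=1}^k\frac{d_i}{\sqrt{D_i}}\le2\sum_{i=1}^k\bigl(\sqrt{D_i}-\sqrt{D_{i+1}}\bigr)\le2\sqrt{k\Delta}.
\]
The inequality of arithmetic and geometric means gives $\prod_id_i^2/D_i\le(4\Delta/k)^k$. So the path has decreasing ranks with probability at most $(4\Delta/k)^k\prod_i1/d_i$.

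The products $\prod_i1/d_i$ sum to at most $1$ over all candidate paths, because each is at most the probability that a simple random walk from $v$ follows the path. Hence a decreasing path exists with probability at most $(4\Delta/k)^k\le2^{-k}\le\eta/3$.
\end{proof}

\begin{theorem}
\label{thm:bceq}
The rank-based algorithm is a belief-independent sequential equilibrium.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:one}, it suffices to consider a node $v$ that is not hopeless, has $d\ge1$ live edges, and changes one broadcast in a speaking round.

\smallskip\noindent\emph{Case A: $v$ changes its rank.}
A smaller or malformed rank sets the flag of some undecided neighbor and makes $v$ hopeless. So suppose that $v$ announces a larger rank in $[R]$. Use the same tapes in both executions. The deviation changes only permits on edges at $v$. It can take permits from $v$ and give permits to its neighbors, but not the reverse.

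If the outputs never differ, the utility is the same. Otherwise, the first difference occurs in a Round~2. Either $v$ joins only in the prescribed execution, or a neighbor joins only in the deviating one. In the first case the prescribed utility is $1$. In the second case the deviating utility is $0$. So the deviation is not profitable.

\smallskip\noindent\emph{Case B: $v$ changes its report in step $t$.}
The prescribed report incurs a total fine of $d^2$ on the live arcs leaving $v$. If a different report is rejected on one of these arcs, the total is at least $B>d^2$. If it is accepted on all of them, it strictly contains $Y^t_v$, and the total is at least $d(d+1)$.

The step-$t$ fines of the other nodes are unaffected. In each later step, every node $u$ incurs a total fine of exactly $d_u^2$, regardless of the colors. So $z_v$ rises by at least $1$, and every other $z_u$ is unchanged. Since $z_v\le\Delta BT$, Bernoulli's inequality gives $\theta^{z_v}\ge1/2$. By~\eqref{eq:luck2}, the probability $\rho_v$ drops by at least $(1-\theta)/4$.

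The ranks do not depend on the reports. By Lemma~\ref{lem:reward}(b), the probability that $v$ joins by the end of the damping phase drops by at least $\gamma$. By Lemma~\ref{lem:damp}, its probability of joining later is at most $\eta<\gamma$. The deviation is therefore strictly worse.
\end{proof}

\subsection{Strategy Algorithm under No Deviations}

\begin{proof}[Proof of Theorem~\ref{thm:bc}]
Theorem~\ref{thm:bceq} gives the equilibrium property. Theorem~\ref{thm:corr} gives correctness and positive inclusion probability. Without deviations, the coloring phase computes a proper $(\Delta+1)$-coloring. All nodes are therefore decided by the end of the greedy phase, unless a veto occurs in that phase. This has probability at most $n^3/R\le n^{-c}$. Since $k=O(\Delta+\log T)$, the number of rounds is $O(T+k+\Delta)=O(\Delta+\log^* n)$.
\end{proof}

\begin{corollary}
\label{cor:opt}
Suppose that the nodes know $n$ and $\Delta$. The round complexity of rationality resilient MIS, with high probability, is
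\begin{enumerate}
\item $\Theta(\log^* n)$ for every fixed $\Delta\ge2$, in anonymous networks with point-to-point messages;
\item $\Theta(\Delta+\log^* n)$ for $2\le\Delta\le\log\log n/\log\log\log n$, with local broadcast and known neighbor identifiers.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:main} and~\ref{thm:bc}. For the lower bounds, run a rationality resilient algorithm without deviations and stop it at its time bound. This is an ordinary randomized LOCAL algorithm for MIS, since outputs can be sent as messages and neighbor identifiers can be learned in one round. Theorem~\ref{thm:lb} now applies.
\end{proof}

\section{Conclusion and Future Work}

On graphs of bounded degree, with known bounds on the size and the degree, rational nodes can compute an MIS as fast as obedient nodes, up to a constant factor. They need no identifiers, broadcast or cryptography to do so. With broadcast and known neighbor identifiers, they also match the $O(\Delta+\log^* n)$ bound.

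We do not know whether $\mathrm{poly}(\Delta)+O(\log^* n)$ rounds suffice with point-to-point messages. Nor do we know whether large degrees admit a bound such as $\mathrm{polylog}\,\Delta+\mathrm{poly}(\log\log n)$. Our guarantees, like those of~\cite{SP}, concern unilateral deviations and rely on simultaneous moves and free communication. The margin that we prove for truthful reporting is exponentially small in $\Delta$. It would be useful to obtain a larger margin, which might survive small perturbations of the utilities.

\appendix
\section{Useful Results on Coloring and Lower Bounds}

\begin{theorem}[{\cite{Linial}; \cite[Corollary 3.6 and Section 1.2.3]{BEG}}]
\label{thm:color}
For all $N$ and $\Delta$ there are a number $T_0=O(\Delta+\log^* N)$, a palette $C\supseteq\{0,\dots,N\}$ of size $\mathrm{poly}(N,\Delta)$, and maps $F_1,\dots,F_{T_0}$ with the following property. Start from a proper coloring of a graph of maximum degree at most $\Delta$, with colors in $\{0,\dots,N\}$. In step $t$, let every node replace its color $a$ by $F_t(a,A)\in C$, where $A$ is the set of its neighbors' current colors. After step $T_0$, the coloring is proper and uses only colors in $[\Delta+1]$.
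\end{theorem}

We extend each $F_t$ arbitrarily, with values in $C$, to inputs that do not arise from a proper coloring. We may assume that $T_0\ge1$.

\begin{theorem}[\cite{Naor,BBHORS}]
\label{thm:lb}
A randomized LOCAL algorithm that computes an MIS with probability at least $1-1/n$ needs $\Omega(\log^* n)$ rounds on cycles. It needs $\Omega(\min\{\Delta,\log\log n/\log\log\log n\})$ rounds on graphs of maximum degree $\Delta$.
\end{theorem}

Naor states the first bound for $3$-coloring. An MIS of a cycle yields a $3$-coloring in $O(1)$ further rounds.

\end{document}
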